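# NOT EVERY ERROR PERSISTS: SHARP CONVERGENCE FLOORS FOR FEDERATED SPARSE PEFT MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated mixtures of parameter-efficient fine-tuning (PEFT) modules train a few modules per step and weight each upload by its usage. The existing guarantee for Hermes, a method of this kind, stops at an error floor made of two assumed worst-case bounds, one for routing and one for aggregation. We prove a stronger theorem for the same algorithm and objective. It needs no bounded-gradient assumption, and its routing term counts only the error that survives averaging over clients and time. For bounded router scores, we derive the aggregation floor explicitly and give matching lower bounds. With $K$ local steps and equally long mini-batches, client heterogeneity enters with a factor $K^{-4}$, gradient noise with $K^{-3}$, and within-round routing bias with $K^{-2}$. Finally, a server-side correction removes the aggregation floor for every router. If the selection gate is also frozen, training reaches stationarity for the sparse loss at the leading rate $O(1/\sqrt{nKT})$, for $n$ clients and $T$ rounds, with no ergodicity assumption.

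## 1 INTRODUCTION

Hermes (Anonymous, 2027) fine-tunes a frozen language model with a shared pool of PEFT modules. Clients choose modules by Top-$k$ routing with a loss-free balancing bias (L. Wang et al., 2024). The server averages each module with weights that decrease in its usage. Theorem 3.1 of that paper bounds the average squared gradient norm by

$$
O\Big(\frac{\Delta}{\eta KT}+L_F\eta\sigma^2\sum_i\alpha_i^2+L_F^2\eta^2K^2G_g^2+\epsilon_{\rm sel}^2+\epsilon_{\rm agg}^2\Big). \tag{1}
$$

Here $G_g^2$ bounds the second moment of the gradients, $\epsilon_{\rm sel}$ bounds the routing bias at every step, and $\epsilon_{\rm agg}$ bounds the aggregation error in every round. The theorem does not say whether the last two terms reflect the behavior of the algorithm.

Other analyses do not settle this question. Bounds for biased gradients and for sparse federated training also charge the full size of each error (Ajalloeian & Stich, 2020; Wu et al., 2024; Yuan et al., 2026). S. Wang & Ji (2022) allow weight errors to cancel over time, but their argument conditions on the weights and needs the noise to stay centered. In Hermes, the same mini-batches produce both the weights and the gradients.

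We prove three results.

- **A stronger guarantee.** Theorem 3.1 implies (1) under weaker assumptions. For bounded scores, it replaces $\epsilon_{\rm agg}$ by an explicit expression that holds for arbitrary adaptive routers.
- **Matching lower bounds.** Theorem 3.2 attains every part of that expression on two-module instances. It also shows that the remaining routing term cannot be dropped.
- **Convergence with no floor.** Theorem 3.3 removes both terms with $k$ active modules per layer and no extra communication.

## 2 MOTIVATION

**Limitation of per-step bounds.** If a module is certain to be skipped at some step, its sparse gradient is zero. Then $\epsilon_{\rm sel}$ is at least the norm of the client's reference gradient on that module. So (1) can have a large floor even for a router that simply alternates between two modules.

**Why errors cancel.** The balancing bias is an exact record of past over-use. With bounded scores this record stays bounded, so over-use in one round is repaid later. For equally long mini-batches, the aggregation weights therefore deviate by $O(1/K)$, and the linear part of the deviation telescopes.

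**What survives.** Three effects remain:

1. The weights are nonlinear in usage, which leaves a bias of order $K^{-2}$.
2. A weight deviation of order $K^{-1}$ can correlate with the same round's gradient error, whose noise part has order $K^{-1/2}$.
3. The router balances mini-batches, whereas the server counts tokens.

The squares of these effects make up the aggregation floor.

## 3 METHODOLOGY

### 3.1 Client-side Routing

There are $n$ clients with weights $\alpha_i>0$ summing to one. Each of $L$ layers has $M$ modules, of which $1\le k<M$ are selected per step. Put $p=k/M$. The parameter $\theta$ has one block for each module–layer pair $j$. We write $c\odot u$ for the vector with blocks $c_ju_j$.

Starting from a fixed $\theta^0$, in round $t$ client $i$ runs

$$\theta_i^{t,0}=\theta^{t-1},\qquad \theta_i^{t,s+1}=\theta_i^{t,s}-\eta\tilde g_i^{t,s}\quad(0\le s<K),$$

where $\tilde g_i^{t,s}$ vanishes on unselected blocks. Each layer selects the $k$ largest values of score plus bias. Scores may depend on the current mini-batch and on the whole history.

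Biases start at zero, persist across rounds, and change by $\gamma_b(1-\mathbf 1\{j\text{ selected}\})/1$ plus $\gamma_b(1-1/p)\mathbf 1\{j\text{ selected}\}$ at each step; that is, by $\gamma_b(1-p^{-1}\mathbf 1\{j\text{ selected}\})$. The bias therefore equals $-\gamma_bz_{j,i}/p$, where the *usage surplus* is

$$z_{j,i}=(\text{selections of }j\text{ so far})-p\cdot(\text{steps so far}).$$

### 3.2 Server-side Aggregation

Let $c_{j,i}$ be the number of tokens that client $i$ sent through block $j$ in the round. Let $u_{j,i}=c_{j,i}/(\sum_{j'}c_{j',i}+\epsilon_c)$, where the sum runs over the layer of $j$ and $\epsilon_c>0$. The server averages over clients with $c_{j,i}>0$, using normalized weights

$$\lambda_{j,i}\propto\alpha_i(u_{j,i}+\epsilon_c)^{-\beta},\qquad\beta\in[0,1].$$

Other clients have $\lambda_{j,i}=0$. A block that nobody used is left unchanged, and for it we set $\lambda_{j,i}=\alpha_i$. With $v_i^t=K^{-1}\sum_s\tilde g_i^{t,s}$, the update is

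$$\theta^t=\theta^{t-1}-\eta K\Big(\sum_i\alpha_iv_i^t+e^t\Big),\qquad e_j^t=\sum_i(\lambda^t_{j,i}-\alpha_i)v_{j,i}^t. \tag{2}$$

### 3.3 Convergence Guarantees

Let $F=\sum_i\alpha_if_i$ be any reference objective, for example the dense-routing objective in (1). Let $\mathcal F_{t,s}$ be the history before step $(t,s)$. Define the noise and the routing bias by

$$\xi_i^{t,s}=\tilde g_i^{t,s}-\mathbb E[\tilde g_i^{t,s}\mid\mathcal F_{t,s}],\qquad \delta_i^{t,s}=\mathbb E[\tilde g_i^{t,s}\mid\mathcal F_{t,s}]-\nabla f_i(\theta_i^{t,s}).$$

**Assumption B1 (Smoothness).** Each $f_i$ is $L_F$-smooth, and $\Delta=F(\theta^0)-\inf F<\infty$.

**Assumption B2 (Noise).** The sparse gradients are square-integrable, and $\mathbb E\|\xi_i^{t,s}\|^2\le\sigma^2$. Given $\mathcal F_{t,s}$, the noises of different clients are uncorrelated.

**Assumption B3 (Scores and lengths; used only where stated).** Scores within a layer differ by at most $R$. Every mini-batch has between $N>0$ and $e^\chi N$ tokens. Set

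$$D=\lfloor pR/\gamma_b\rfloor+1,\qquad \kappa=\frac{2D}{pK}.$$

**Error measures.** For a random sequence, write $\|u\|_T^2=T^{-1}\sum_{t=1}^T\mathbb E\|u^t\|^2$. If the sequence is also indexed by clients, average over them with weights $\alpha_i$. Put $a=L_F\eta K$ and define the moving average

$$(\mathcal Au)^t=a\sum_{r=1}^{t-1}(1-a)^{t-1-r}u^r.$$

With $\bar\delta^t=K^{-1}\sum_{i,s}\alpha_i\delta_i^{t,s}$, the *persistent* and *within-round* routing errors are

$$\epsilon_{\rm per}=\|\mathcal A\bar\delta\|_T,\qquad \epsilon_{\rm loc}^2=\frac1T\sum_{t,i}\alpha_i\max_{s\le K}\mathbb E\Big\|\frac1K\sum_{r<s}\delta_i^{t,r}\Big\|^2.$$

Finally, let

$$\zeta=\|\nabla f_i(\theta^{t-1})-\nabla F(\theta^{t-1})\|_T,\qquad V^2=\sigma^2/K+\epsilon_{\rm loc}^2.$$

The symbols $\lesssim$ and $\gtrsim$ hide only numerical constants.

**Theorem 3.1 (Convergence of unmodified Hermes).** *There is a numerical $c_0>0$ such that, under B1–B2 and $L_F\eta K\le c_0$,*

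$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta^{t-1})\|^2\lesssim
\underbrace{\frac{\Delta}{\eta KT}}_{\text{optimization}}
+\underbrace{L_F\eta\sigma^2\sum_i\alpha_i^2}_{\text{noise}}
+\underbrace{L_F^2\eta^2K^2(\zeta^2+V^2)}_{\text{drift}}
+\underbrace{\epsilon_{\rm per}^2}_{\text{routing}}
+\underbrace{E_{\rm agg}}_{\text{aggregation}} \tag{3}
$$

*with $E_{\rm agg}=\|e\|_T^2$. If B3 holds with $\kappa\le1/2$ and $\beta\chi\le1$, then (3) also holds with*

$$E_{\rm agg}=\beta^2(\kappa+\chi)^2V^2+\beta^2(\kappa^2+\chi)^2\zeta^2. \tag{4}$$

**Interpretation.** Under the hypotheses of (1), we have $\epsilon_{\rm per},\epsilon_{\rm loc}\le\epsilon_{\rm sel}$, $\|e\|_T\le\epsilon_{\rm agg}$, and $\zeta\le G_g+\epsilon_{\rm sel}$. We may also take $\sigma\le G_g$ in B2. Hence (3) implies (1).

For equally long mini-batches, (4) has order

$$\beta^2\Big(\frac{D^4\zeta^2}{p^4K^4}+\frac{D^2\sigma^2}{p^2K^3}+\frac{D^2\epsilon_{\rm loc}^2}{p^2K^2}\Big).$$

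Inserting the $O(1/K)$ weight deviation into (1) would only give $K^{-2}$ times a squared gradient bound.

**Theorem 3.2 (Matching lower bounds).** *Take $n=M=2$, $k=L=1$, equal client weights, and $\epsilon_c=1$. Fix $\beta\in(0,1]$, $\mu>0$, an integer $D\ge3$, a multiple $K\ge8D$ of four, and positive integers $N\le e^\chi N\le2N$. There are instances satisfying B1–B3 on which unmodified Hermes behaves as follows when $T\to\infty$ and then $\eta\to0$.*

| Instance | $\sigma$ | $\zeta$ | $\epsilon_{\rm loc}$ | $\epsilon_{\rm per}$ | Left side of (3) |
|---|---|---|---|---|---|
| Noise | $\mu$ | $0$ | $\le\mu/\sqrt K$ | $0$ | $\gtrsim\beta^2(\kappa+\chi)^2\mu^2/K$ |
| Selection | $\mu$ | $0$ | $\le\mu$ | $0$ | $\gtrsim\beta^2(\kappa+\chi)^2\mu^2$ |
| Heterogeneity | $0$ | $\mu/2$ | $\le\kappa\mu$ | $0$ | $\gtrsim\beta^2(\kappa^2+\chi)^2\mu^2$ |
| Persistent bias | $\mu$ | $0$ | $\le\mu$ | $\le\mu/2$ | $=\mu^2/256$ |

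*The first three instances attain (4) up to a numerical factor. The last has $e^t=0$ and attains the routing term.*

The last row shows that a guarantee with no floor needs further assumptions or a change to the algorithm. We consider two changes.

**Carry-over.** After aggregating round $t$, the server adds $\eta Ke^{t-1}$, with $e^0=0$. It can compute this vector from the previous uploads. This is error feedback (Seide et al., 2014) applied to the aggregation step.

**Frozen selection.** Each client draws i.i.d. mini-batches. The scores entering Top-$k$ are a fixed function of the mini-batch, and ties are broken by index. Mixture weights may still depend on $\theta$ and on the bias. Let $f_i(\theta;z)$ be the expected *sparse* loss at surplus $z$. We require that each $f_i(\cdot;z)$ is $L_F$-smooth, $G$-Lipschitz and bounded below, and that

$$\mathbb E[\tilde g_i^{t,s}\mid\mathcal F_{t,s}]=\nabla f_i(\theta_i^{t,s};z_i^{t,s}).$$

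**Assumption B4 (Used only in Theorem 3.3(b)).** We have $\mathbb E\|\tilde g_i^{t,s}\|^2\le G^2$ and $\|\nabla f_i\|\le G$. Given $\mathcal F_{t,s}$, the clients' steps are independent.

**Theorem 3.3 (Removing the floors).**

*(a) Under B1–B2 and $a\le c_0$, carry-over gives (3) with $E_{\rm agg}=a^2\|e\|_T^2$, for every router and every $K\ge1$.*

*(b) Under B1–B4 and $a\le c_0$, with or without carry-over,*

$$\epsilon_{\rm per}^2\lesssim\epsilon_{\rm res}^2+H^2G^2\Big(L_F\eta\sum_i\alpha_i^2+nL_F^2\eta^2\Big) \tag{5}$$

*in each of the following cases.*

1. *The router is arbitrary and $H=D/p$. With $q_i^{t,s}$ the vector of selection probabilities given $\mathcal F_{t,s}$,*
$$\epsilon_{\rm res}^2=\max_{i,t,s}\mathbb E\big\|\mathbb E[\tilde g_i^{t,s}\mid\mathcal F_{t,s}]-p^{-1}q_i^{t,s}\odot\nabla f_i(\theta_i^{t,s})\big\|^2.$$
2. *Selection is frozen. Then the surplus of client $i$ has a unique stationary law $\pi_i$. For $f_i=\sum_z\pi_i(z)f_i(\cdot;z)$, one has $\epsilon_{\rm res}=0$, and $H$ depends only on $(M,k,L,D)$.*

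*In particular, use carry-over and uniform weights, and suppose $\epsilon_{\rm res}=0$. For $T\ge nK/c_0^2$ and $\eta=L_F^{-1}\sqrt{n/(KT)}$, the left side of (3) is*

$$O\Big(\frac1{\sqrt{nKT}}+\frac{n^2K}{T}\Big),$$

*with a constant depending only on $L_F\Delta$, $G$ and $H$.*

Section 4 proves Theorem 3.2. Appendix B proves Theorems 3.1 and 3.3.

## 4 WORST-CASE INSTANCES

### 4.1 Setup

**Model.** A mini-batch carries a number $X\in[-\mu,\mu]$, drawn independently, with mean $\mu_i$ on client $i$. In every instance $\mu_1+\mu_2=0$. Module 1 has a scalar parameter and outputs $(\theta-X)^2/2$. Module 2 outputs zero. The loss is the layer output.

The uniform dense reference is $f_i(\theta)=\mathbb E(\theta-X)^2/4$, so $\nabla F(\theta)=\theta/2$. If $S$ indicates that module 1 is selected, then $\tilde g=S(\theta-X)$. For $\theta^0=0$ and $\eta\le1$, all iterates stay in $[-\mu,\mu]$.

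**Routers.** Set $R=(2D-1)\gamma_b$. Any schedule whose two selection counts never differ by more than $D$ can be realized by giving score $R$ to the desired module and zero to the other. Indeed, before the step the desired module leads by at most $D-1$ selections. Its logit is therefore larger by at least $R-2\gamma_b(D-1)>0$.

Group the steps into consecutive pairs. By default, a pair selects module 1 and then module 2. Client 2 always follows the default. In each round, client 1 has a sign $\varsigma\in\{+,-\}$. It uses one of two devices in the second half of the round to set its aggregation weight on module 1 to $\lambda_\varsigma$.

**Count device.** All mini-batches have $N$ tokens. Let $d$ be the largest even integer less than $D$, and put $x=d/K\in[\kappa/8,\kappa/4]$. In the last $d$ steps, select only module 1 if $\varsigma=+$, and only module 2 otherwise. Each even round uses the sign opposite to the preceding round, so the counts differ by at most $d+1\le D$.

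Module 1 is selected $K(1+\varsigma x)/2$ times. Put

$$\bar u=\frac{NK}{2(NK+1)},\qquad \vartheta=\frac{\bar u}{1+\bar u}\in\Big[\frac15,\frac13\Big],\qquad P_\pm=(1\pm\vartheta x)^\beta.$$

Then $\lambda_\pm=1/(1+P_\pm)$. Convexity of $y\mapsto(1+y)^{\beta-1}$ gives $P_+-P_-\ge2\beta\vartheta x$. Also $(1+P_+)(1+P_-)\le4$, because $P_++P_-\le2$ and $P_+P_-\le1$. Hence

$$\lambda_--\lambda_+\gtrsim\beta\kappa. \tag{6}$$

**Token device.** On both clients, mini-batches in the first half of a round have $N$ tokens. Each pair in the second half has lengths $(N,e^\chi N)$. Client 1 reverses the default order in the second half exactly when $\varsigma=+$. Its two possible usage ratios satisfy

$$u_+-u_-=\frac{(e^\chi-1)NK/4}{(3+e^\chi)NK/4+1}\ge\frac{\chi}{6},$$

and client 2 has ratio $u_-$. Therefore $\lambda_-=1/2$ and

$$\lambda_--\lambda_+=\frac12\tanh\Big(\frac\beta2\log\frac{1+u_+}{1+u_-}\Big)\gtrsim\beta\chi. \tag{7}$$

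### 4.2 Limiting Error

Call rounds $2r-1$ and $2r$ a *period*. In every instance below, the schedule in a period is a fixed function of that period's samples. Each client selects module 1 exactly $K$ times per period. Summing over the steps of both clients in one period, define

$$J=\sum\lambda_i^tS_i^{t,s},\qquad Y=\sum\lambda_i^tS_i^{t,s}X_i^{t,s},\qquad Y_0=\frac12\sum S_i^{t,s}X_i^{t,s}.$$

Note that $K/2\le J\le2K$.

**Lemma 4.1 (Limit of a periodic schedule).** *Let $\theta_*=\mathbb EY/\mathbb EJ$. Then $\limsup_t\mathbb E(\theta^t-\theta_*)^2=O(\eta)$, so the limiting error is $\theta_*^2/4\ge(\mathbb EY/(4K))^2$. If $\mathbb EY_0=0$, then $\epsilon_{\rm per}=O(\sqrt\eta)$. The constants in $O(\cdot)$ may depend on $K$ and $\mu$.*

*Proof.* **Step 1: The iterates.** Iterates move by $O(\eta)$ within a period, so

$$\theta^{2r}=\theta^{2r-2}-\eta(J_r\theta^{2r-2}-Y_r)+O(\eta^2).$$

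The bounded pair $(J_r,Y_r)$ is independent of $\theta^{2r-2}$. Squaring gives

$$\mathbb E(\theta^{2r}-\theta_*)^2\le(1-2\eta\,\mathbb EJ)\,\mathbb E(\theta^{2r-2}-\theta_*)^2+O(\eta^2).$$

Iterating proves the first claim.

**Step 2: The persistent error.** Sum $S(\theta-X)-(\theta-\mu_i)/2$ over a period. The $\theta$ terms cancel up to $O(\eta)$, and the $\mu_i$ terms cancel exactly. With $\bar\xi$ defined like $\bar\delta$,

$$\bar\delta^{2r-1}+\bar\delta^{2r}=-Y_{0,r}/K-\bar\xi^{2r-1}-\bar\xi^{2r}+O(\eta).$$

This is a bounded martingale difference plus $O(\eta)$. Let $Z^t=\bar\delta^t$ for odd $t$ and $Z^t=0$ for even $t$. Then $\bar\delta^t-(Z^t-Z^{t-1})$ is zero for odd $t$ and equals the period sum for even $t$. Lemma B.2 gives $\epsilon_{\rm per}=O(\sqrt\eta)$. ∎

*Proof of Theorem 3.2.* In each of the first three instances, use whichever device gives the larger error.

**Instance 1: Noise.** Client 1 has $X$ uniform on $\{\pm\mu\}$, and client 2 has $X=0$. Let $\Xi$ be the sum of the $K/4$ samples that client 1 gives to module 1 in the first half of the odd round. Use $\varsigma=+$ in that round if $\Xi\ge0$, and $\varsigma=-$ otherwise. Use the opposite sign in the even round.

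All other samples contribute mean zero. Hence $\mathbb EY_0=0$ and

$$|\mathbb EY|=\tfrac12(\lambda_--\lambda_+)\,\mathbb E|\Xi|.$$

Hölder's inequality and $\mathbb E\Xi^4\le3(\mathbb E\Xi^2)^2$ give $\mathbb E|\Xi|\ge\mu\sqrt{K/12}$. The error bound follows from (6), (7) and Lemma 4.1.

Selections are predictable, so $\delta=(S-\frac12)(\theta-\mu_i)$. Within a round, partial sums of $S-\frac12$ have magnitude at most $D$. In the limit, $\epsilon_{\rm loc}\le|\theta_*|\le\mu/\sqrt K$.

**Instance 2: Selection.** Use the same data, with signs $+,-$ in the two rounds. In the first half of each round, client 1 gives the first step of a pair to module 1 exactly when $X=\varsigma\mu$. The second step goes to the other module.

The sample that module 1 receives from such a pair has mean $\varsigma\mu/2$. Thus $\mathbb EY_0=0$ and

$$|\mathbb EY|=(\lambda_--\lambda_+)\mu K/8.$$

At every step $|\delta|\le\mu/2$, and the conditional variance is at most $\mu^2$.

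**Instance 3: Heterogeneity.** The clients have $X=\mu$ and $X=-\mu$. Then $Y_0=0$. The partial-sum bound from Instance 1 gives $\epsilon_{\rm loc}\le2\mu D/K\le\kappa\mu$ in the limit.

With the token device, use $\varsigma=+$ throughout. Then $|Y|=\mu K(1-2\lambda_+)\gtrsim\beta\chi\mu K$.

With the count device, use signs $+,-$. Then

$$Y=\frac{\mu K}2\sum_{\varsigma}\big[\lambda_\varsigma(1+\varsigma x)-(1-\lambda_\varsigma)\big]=\frac{\mu K}{2}\cdot\frac{2(1-P_+P_-)-x(P_+-P_-)}{(1+P_+)(1+P_-)}.$$

Moreover,

$$1-P_+P_-\le\frac{\beta\vartheta^2x^2}{1-\vartheta^2x^2}\le\frac38\beta\vartheta x^2.$$

The numerator is therefore at most $-\beta\vartheta x^2$, and $|Y|\gtrsim\beta\kappa^2\mu K$.

**Instance 4: Persistent bias.** Take Instance 2 with $\varsigma=+$ throughout, equal lengths, and neither device. Both weights are $1/2$, so $e^t=0$. Here $J=K$ and $\mathbb EY=\mu K/8$, giving error $\mu^2/256$. Finally, $|\delta|\le\mu/2$ implies $\epsilon_{\rm loc},\epsilon_{\rm per}\le\mu/2$. ∎

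## 5 CONCLUSION

With bounded scores and equally long mini-batches, the balancing bias of Hermes cancels the linear effect of client heterogeneity on aggregation. In general, the remaining aggregation error is given by (4), and each of its parts is attained. Carry-over removes this floor, and frozen selection removes the routing floor for the sparse objective.

## REFERENCES

Y. Afzal, J. D. Deng, and H. Zhang. FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. arXiv:2609.19559, 2026.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. One PEFT does not fit all: Heterogeneous PEFT mixtures for federated LLM fine-tuning. Submitted to *ICLR*, 2027.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

D. Dai et al. StableMoE: Stable routing strategy for mixture of experts. *ACL*, 2022.

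X. Y. Han and Y. Zhong. A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915, 2025.

T.-K. Huynh et al. Streaming federated learning with Markovian data. arXiv:2503.18807, 2025.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. *NeurIPS*, 2023.

H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.

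R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 1980.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

L. Wang, H. Gao, C. Zhao, X. Sun, and D. Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022.

F. Wu et al. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. arXiv:2407.19389, 2024.

W. Yuan et al. Fisher-routed mixture of experts for federated class-incremental learning. arXiv:2606.28835, 2026.

## A RELATED WORK

**Sparse federated training.** The algorithm and the decomposition (2) are due to Anonymous (2027). Submodel analyses retain a masking error (Wu et al., 2024; Afzal et al., 2026). The bound of Yuan et al. (2026) retains both the noise variance and the gradient energy outside the active experts. Theorem 3.3(b) shows that, under the balancing bias, masking alone creates no routing floor.

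**Unequal weights.** J. Wang et al. (2020) identified the objective shift caused by unequal local work. S. Wang & Ji (2022) measure participation error over time windows, which is the closest precedent for the cancellation used here. Their conditioning excludes the correlation behind our $K^{-3}$ term. That correlation is related to the bias of adaptively collected sample means (Shin et al., 2019). Without routing bias, our first three terms have the standard local SGD form (Koloskova et al., 2020).

**Balancing.** Han & Zhong (2025) prove approximate balance for fixed scores and regret bounds for stochastic scores. Our Lemma B.1 concerns one decision per mini-batch with adaptive scores. It is an elementary discrepancy argument in the tradition of Tijdeman (1980). Freezing a router was proposed by Dai et al. (2022).

**Proof techniques.** Lemma B.3 is a moving-average version of perturbed and restarted iterates (Mania et al., 2017; Koloskova et al., 2023). Lemma B.6 uses the Poisson-equation method (Benveniste et al., 1990). We claim neither technique as new. Federated results for Markovian data, such as Huynh et al. (2025), assume a mixing condition. Lemma B.7 derives the recurrence we need from the routing rule.

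## B THEORETICAL ANALYSIS

### B.1 Setup

Assume $a\le1/2$. Write $g^t=\nabla F(\theta^{t-1})$ and $\Gamma=\|g\|_T$. Decompose

$$v_i^t=g^t+h_i^t+w_i^t+r_i^t, \tag{8}$$

where

$$h_i^t=\nabla f_i(\theta^{t-1})-g^t,\qquad w_i^t=\frac1K\sum_s(\delta_i^{t,s}+\xi_i^{t,s}),$$

$$r_i^t=\frac1K\sum_s\big[\nabla f_i(\theta_i^{t,s})-\nabla f_i(\theta^{t-1})\big].$$

Then $\sum_i\alpha_ih_i^t=0$, $\|h\|_T=\zeta$, and $\|w\|_T\le\sqrt2V$. All these norms are finite by B1–B2. We repeatedly use the following consequence of Jensen's inequality:

$$\Big\|\sum_i\alpha_ic_i\odot u_i\Big\|^2\le\max_{j,i}|c_{j,i}|^2\sum_i\alpha_i\|u_i\|^2. \tag{9}$$

It holds pathwise, so $c$ may depend on $u$.

### B.2 Usage under the Balancing Bias

**Lemma B.1 (Bounded surplus).** *Under B3, surpluses within a layer differ by at most $D$, and $|z_{j,i}|\le D$.*

*Proof.* For two blocks in one layer, $z_{j,i}-z_{j',i}$ is an integer that starts at zero and changes by at most one per step. If it equals $D$, the bias of $j'$ exceeds that of $j$ by $\gamma_bD/p>R$. Then $j$ cannot be selected without $j'$, so the difference cannot increase. The second claim follows because surpluses in a layer sum to zero. ∎

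### B.3 Descent with Cancelling Errors

**Lemma B.2 (Moving averages).**

1. *For every sequence, $\|\mathcal Au\|_T\le\|u\|_T$.*
2. *If the $u^t$ are pairwise orthogonal in $L^2$, then $\|\mathcal Au\|_T\le\sqrt a\,\|u\|_T$.*
3. *If $u^t=Z^t-Z^{t-1}$ with $Z^0=0$, then $\|\mathcal Au\|_T\le2a\|Z\|_T$.*

*Proof.* The kernel $a(1-a)^r$ has sum one, so Young's convolution inequality gives part 1. Its squares sum to $a/(2-a)\le a$, which gives part 2. For part 3, summation by parts gives $(\mathcal Au)^{t+1}=a(Z^t-(\mathcal AZ)^t)$. Now apply part 1. ∎

**Lemma B.3 (Descent).** *If $\theta^t=\theta^{t-1}-\eta K(g^t+d^t)$, then*

$$\Gamma\le\sqrt{\frac{2\Delta}{\eta KT}}+3\|\mathcal Ad\|_T.$$

*Proof.* Let $y=\mathcal Ad$ and $\hat\theta^t=\theta^{t-1}+y^t/L_F$. Since $y^1=0$ and $y^{t+1}-y^t=a(d^t-y^t)$,

$$\hat\theta^1=\theta^0,\qquad\hat\theta^{t+1}=\hat\theta^t-\eta K(g^t+y^t).$$

Smoothness gives $\|g^t-\nabla F(\hat\theta^t)\|\le\|y^t\|$. So the step direction is within $2\|y^t\|$ of $\nabla F(\hat\theta^t)$. As $a\le1$, the smoothness inequality yields

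$$F(\hat\theta^{t+1})\le F(\hat\theta^t)-\frac{\eta K}2\|\nabla F(\hat\theta^t)\|^2+2\eta K\|y^t\|^2.$$

Summing and taking expectations gives $\|\nabla F(\hat\theta)\|_T\le\sqrt{2\Delta/(\eta KT)}+2\|y\|_T$. Passing back to $g$ costs another $\|y\|_T$. ∎

**Lemma B.4 (Local drift).** *Let*

$$U_i^t=\frac1{\eta K}\max_{s\le K}\big(\mathbb E\|\theta_i^{t,s}-\theta^{t-1}\|^2\big)^{1/2},\qquad U^2=\frac1T\sum_{t,i}\alpha_i(U_i^t)^2.$$

*Then $\|v\|_T\le U$, $\|r\|_T\le aU$, and $U\le3(\Gamma+\zeta+V)$.*

*Proof.* The first two bounds follow from the definitions and smoothness. Expand the first $s$ local steps as in (8). Orthogonality of the noises gives

$$U_i^t\le\big(\mathbb E\|g^t+h_i^t\|^2\big)^{1/2}+aU_i^t+\frac\sigma{\sqrt K}+\max_{s\le K}\Big(\mathbb E\Big\|\frac1K\sum_{r<s}\delta_i^{t,r}\Big\|^2\Big)^{1/2}.$$

By Minkowski's inequality, $(1-a)U\le\Gamma+\zeta+\sqrt2V$. ∎

**Bridge.** These lemmas control every part of the update except $\mathcal Ae$. We next apply the surplus bound to that term.

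### B.4 Inverse-frequency Aggregation

**Lemma B.5 (Persistent aggregation error).** *For unmodified Hermes under B1–B3, with $\kappa\le1/2$ and $\beta\chi\le1$,*

$$\|\mathcal Ae\|_T\lesssim\beta(\kappa+\chi)V+\beta(\kappa^2+\chi)\zeta+a(\zeta+U).$$

*Proof.* **Step 1: Write usage as a difference.** Let $Q_i^t$ be the surplus vector after round $t$, divided by $pK$. Put $x_i^t=Q_i^t-Q_i^{t-1}$. Then $Q_i^0=0$, and Lemma B.1 gives

$$|Q_{j,i}^t|\le\kappa/2,\qquad |x_{j,i}^t|\le\kappa.$$

Block $j$ is selected $pK(1+x_{j,i}^t)>0$ times. Hence every client contributes to every block.

**Step 2: Expand the weights.** Fix $j$ and $t$. Put $\bar u=NpK/(NkK+\epsilon_c)$ and $\vartheta=\bar u/(\bar u+\epsilon_c)\in(0,1)$. If every mini-batch had $N$ tokens, the usage ratio would be $\bar u(1+x_i)$. The actual ratio is within a factor $e^\chi$ of this value, and adding $\epsilon_c$ preserves that comparison. Therefore

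$$\lambda_i=\frac{\alpha_ie^{\ell_i}}{\sum_{i'}\alpha_{i'}e^{\ell_{i'}}},\qquad \ell_i=-\beta\log(1+\vartheta x_i)+\beta\psi_i,\qquad|\psi_i|\le\chi.$$

We have $|\ell_i|\le b:=\beta(2\kappa+\chi)\le2$. For $W_i=\lambda_i/\alpha_i-1$, Taylor expansion gives

$$W_i=\ell_i-\sum_{i'}\alpha_{i'}\ell_{i'}+O(b^2).$$

Also $b^2\le8\beta(\kappa^2+\chi)$ and $|\log(1+\vartheta x_i)-\vartheta x_i|\le\kappa^2$. With $\bar x=\sum_i\alpha_ix_i$, we obtain

$$|W_i|\lesssim\beta(\kappa+\chi)\lesssim1,\qquad |W_i+\beta\vartheta(x_i-\bar x)|\lesssim\beta(\kappa^2+\chi). \tag{10}$$

**Step 3: Isolate the linear term.** Substitute (8) into $e^t=\sum_i\alpha_iW_i^t\odot v_i^t$. The term $g^t$ disappears because $\sum_i\alpha_iW_i^t=0$. The term involving $\bar x$ and $h$ disappears because $\sum_i\alpha_ih_i^t=0$. By (9) and (10),

$$e^t=-\beta\vartheta\sum_i\alpha_ix_i^t\odot h_i^t+\tilde e^t,$$

where

$$\|\tilde e\|_T\lesssim\beta(\kappa+\chi)V+\beta(\kappa^2+\chi)\zeta+aU.$$

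**Step 4: Telescope.** Let $Z^t=\sum_i\alpha_iQ_i^t\odot h_i^t$ and $Z^0=0$. Then $\|Z\|_T\le\kappa\zeta$, and

$$\sum_i\alpha_ix_i^t\odot h_i^t=Z^t-Z^{t-1}-\sum_i\alpha_iQ_i^{t-1}\odot(h_i^t-h_i^{t-1}).$$

The last sum is absent for $t=1$. For $t\ge2$, a variance is at most the second moment, so

$$\sum_i\alpha_i\|h_i^t-h_i^{t-1}\|^2\le L_F^2\|\theta^{t-1}-\theta^{t-2}\|^2.$$

Since $|W|\lesssim1$, (2) and (9) give $\|\theta^t-\theta^{t-1}\|_T\lesssim\eta KU$. The last sum thus has norm $\lesssim\kappa aU$. Apply Lemma B.2(3) to $Z^t-Z^{t-1}$ and Lemma B.2(1) to the other terms. ∎

### B.5 Convergence of Federated Training

*Proof of Theorems 3.1 and 3.3(a).* By (2) and (8), Lemma B.3 applies with

$$d^t=\bar\delta^t+\bar\xi^t+\sum_i\alpha_ir_i^t+e^t.$$

By B2, the $\bar\xi^t$ are orthogonal and satisfy $\mathbb E\|\bar\xi^t\|^2\le\sigma^2\sum_i\alpha_i^2/K$. Lemmas B.2–B.4 give

$$\Gamma\le\sqrt{\frac{2\Delta}{\eta KT}}+3\Big(\epsilon_{\rm per}+\sigma\sqrt{L_F\eta\textstyle\sum_i\alpha_i^2}+aU+\|\mathcal Ae\|_T\Big).$$

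For Theorem 3.1, bound the last norm by $\|e\|_T$ or by Lemma B.5. With carry-over, $e^t$ is replaced in $d^t$ by $e^t-e^{t-1}$, whose moving average has norm at most $2a\|e\|_T$.

In each case, substitute $U\le3(\Gamma+\zeta+V)$. The coefficient of $\Gamma$ on the right is a numerical multiple of $a$. Choose $c_0$ so that it is at most $1/2$, absorb this term, and square. ∎

### B.6 Removing the Routing Floor

**Lemma B.6 (Correctors).** *Assume B1, B2 and B4. Let $\Psi_i(\theta,z)$ have norm at most $HG$ and be $HL_F$-Lipschitz in $\theta$. Suppose*

$$\delta_i^{t,s}=\Psi_i(\theta_i^{t,s},z_i^{t,s})-\mathbb E\big[\Psi_i(\theta_i^{t,s},z_i^{t,s+1})\mid\mathcal F_{t,s}\big]+\rho_i^{t,s},$$

*where $\mathbb E\|\rho_i^{t,s}\|^2\le\epsilon_{\rm res}^2$. Then (5) holds, with or without carry-over.*

*Proof.* **Step 1: Bound the movement.** Cauchy–Schwarz and $\sum_i(\lambda_{j,i}-\alpha_i)^2\le2$ give

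$$\mathbb E\|e^t\|^2\le2nG^2. \tag{11}$$

Under either server rule, $\theta_i^{t,K}-\theta^t$ therefore has $L^2$ norm $\lesssim\eta K\sqrt nG$.

**Step 2: Remove the conditional expectation.** Replacing it by its realized value introduces martingale differences. They are orthogonal across clients and steps, with second moments at most $H^2G^2$. By Lemma B.2(2), they contribute at most $HG(L_F\eta\sum_i\alpha_i^2)^{1/2}$ to $\epsilon_{\rm per}$. The residuals contribute at most $\epsilon_{\rm res}$.

**Step 3: Telescope.** Let $\Phi^t=K^{-1}\sum_i\alpha_i\Psi_i(\theta^t,z_i^{t+1,0})$, where $z_i^{t+1,0}=z_i^{t,K}$. The remaining part of $\bar\delta^t$ is

$$\frac1K\sum_{i,s}\alpha_i\big[\Psi_i(\theta_i^{t,s},z_i^{t,s})-\Psi_i(\theta_i^{t,s},z_i^{t,s+1})\big].$$

It differs from $\Phi^{t-1}-\Phi^t$ by at most

$$\frac{HL_F}K\sum_i\alpha_i\Big(\eta\sum_s\|\tilde g_i^{t,s}\|+\|\theta_i^{t,K}-\theta^t\|\Big),$$

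which has $L^2$ norm $\lesssim HL_F\eta\sqrt nG$. Finally, $\|\Phi^t-\Phi^0\|\le2HG/K$. By Lemma B.2(3), the differences of $\Phi$ contribute at most $4HL_F\eta G$. ∎

**Bridge.** Under frozen selection the surplus is a Markov chain. A corrector with zero residual exists once some state is reachable from every state.

Let $\mathcal Z$ consist of the arrays $z$ with three properties: $z+p\nu\mathbf 1$ is integer-valued for some integer $\nu$; every layer sums to zero; and entries within a layer differ by at most $D$. This set is finite. By the proof of Lemma B.1, it is closed under routing.

**Lemma B.7 (A common reachable state).** *Under B3 and frozen selection, each client's chain has a state $z_*$ whose expected hitting time from any state is at most $|\mathcal Z|^{|\mathcal Z|^2+1}$.*

*Proof.* **Step 1: Choose a likely map.** Each mini-batch induces a map from $\mathcal Z$ to itself. Some map $\varphi$ has probability at least $|\mathcal Z|^{-|\mathcal Z|}$. Choose a score array $\mathsf s$ that induces it. Perturb $\mathsf s$ slightly in the direction of the tie-breaking order. This leaves $\varphi$ unchanged and ensures that, within a layer, no two entries of $y=p\mathsf s/\gamma_b-z$ differ by an integer.

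**Step 2: Iterate the map.** In each layer, $\varphi$ subtracts one from the $k$ largest entries of $y$ and adds $p$ to all entries. A positive gap $y_j-y_{j'}$ either stays fixed or decreases by one. Thus no $\lfloor|y_j-y_{j'}|\rfloor$ increases.

The largest entry is selected and the smallest is not. If their gap exceeds one, its integer part decreases. After finitely many steps, all within-layer gaps are therefore below one, and they stay so. Within $M$ further steps, $z$ is also integer-valued.

**Step 3: Show that this state is unique.** Suppose two integer states with all gaps below one differ in some layer. There, $y-y'$ is a nonzero integer vector with sum zero. It has one entry at least $1$ and another at most $-1$. The corresponding gaps in $y$ and $y'$ then differ by at least two, a contradiction.

So every orbit of $\varphi$ hits the same state $z_*$, necessarily within $|\mathcal Z|$ steps. Each block of $|\mathcal Z|$ mini-batches induces only $\varphi$ with probability at least $|\mathcal Z|^{-|\mathcal Z|^2}$. The hitting-time bound follows. ∎

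*Proof of Theorem 3.3(b).* **Case 1.** Take $\Psi_i(\theta,z)=-p^{-1}z\odot\nabla f_i(\theta)$. By Lemma B.1, it satisfies the bounds of Lemma B.6 with $H=D/p$. The conditional mean increment of $z$ is $q-p\mathbf 1$. Hence the residual is

$$\rho=\mathbb E[\tilde g\mid\mathcal F]-p^{-1}q\odot\nabla f_i,$$

as required.

**Case 2.** By Lemma B.7, the chain has a single recurrent class. It therefore has a unique stationary law $\pi_i$, and $\pi_i(z_*)>0$. Let $P_i$ be its transition operator and $\tau\ge0$ the first hitting time of $z_*$. Define

$$\Psi_i(\theta,z)=\mathbb E_z\sum_{0\le\nu<\tau}\big[\nabla f_i(\theta;z_\nu)-\nabla f_i(\theta)\big].$$

The bounds of Lemma B.6 hold with $H=2|\mathcal Z|^{|\mathcal Z|^2+1}$. For $z\ne z_*$, conditioning on the first step gives

$$\Psi_i(\theta,z)-P_i\Psi_i(\theta,z)=\nabla f_i(\theta;z)-\nabla f_i(\theta).$$

Both sides have $\pi_i$-mean zero, so the identity also holds at $z_*$. The right side is the routing bias, and the residual vanishes.

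**The rate.** Under B4, we have $\zeta\le G$ and $\epsilon_{\rm loc}\le2G$, and we may take $\sigma\le G$. Insert these bounds, (5), (11), and the stated step size into part (a). ∎

## C LIMITATIONS

The explicit bound (4) needs B3, $K\ge4D/p$ and $\beta\chi\le1$. The first form of Theorem 3.1 needs none of these.

The lower bounds concern the limiting floor, with $M=2$, $k=1$ and $\epsilon_c=1$. They do not establish the optimal dependence on $p$ or the optimality of the transient terms. Their routers are constructed worst cases, and we do not claim that gradient training produces them.

The frozen-selection result concerns the stationary sparse loss, which can differ from the dense reference. Its constant $H$ is independent of the data, but our bound on it is very large.

All results assume full participation and local SGD, as does (1).
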